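# Conv-Basis Heads Are Rotary Heads: Entrywise Stability of Convolutional Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

The conv-basis method computes causal attention in almost linear time when the masked score matrix is entrywise close to a sum of a few convolution matrices. We ask which attention heads satisfy this hypothesis. We prove that a head of dimension $d$ that is $\epsilon$-close to one convolution matrix is $O(\sqrt d\,\epsilon)$-close to a rotary head of dimension $\mathrm{poly}(d)$. A rotary head is built from one query vector, one key vector and the powers of fixed scaled rotations. Neither bound depends on the context length $n$ or on the size of the entries, and the factor $\sqrt d$ is optimal up to logarithms. The rotary head can instead have dimension exactly $d$, at the cost of a factor $2^{O(d)}$. With dimension $\mathrm{poly}(d,\log n,1/\eta)$, it can match the convolution matrix to within $(1+\eta)\epsilon$. For $k$ convolution matrices, a similar description holds outside a small fraction of the columns.

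## 1 Introduction

A causal attention head compares each of $n$ queries with every earlier key. With query and key matrices $Q,K\in\mathbb R^{n\times d}$ and causal mask $M$, these comparisons form the score matrix $M\circ(QK^\top)$. Its quadratic size is the main cost of long contexts.

Liang, Liu, Shi, Song, Xu and Yin [LLS+24] avoid this cost when the score matrix is entrywise $\epsilon$-close to a sum of $k$ sub-convolution matrices. Under a non-degeneracy condition, they recover the sum and apply it by the Fast Fourier Transform in $O(knd\log n)$ time. The entries of $Q$ and $K$ may be arbitrarily large.

Their algorithm treats each convolution matrix as a free vector of length $n$. However, $QK^\top$ has rank at most $d$, and the examples in their Appendix B.5 all come from rotations, as in rotary position embedding (RoPE) [SAL+24]. Without noise this is essentially forced, because Kronecker's theorem says that a low-rank Toeplitz matrix comes from a linear recurrence. With noise, small errors might accumulate along the context and produce quite different heads. This leads to the following question.

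> *If a head is nearly convolutional, must it be nearly rotary?*

We show that it must, and we determine how much accuracy is lost.

**Theorem 1.1** (Main result, informal version of Theorems 4.6 and 5.1). *Suppose $M\circ(QK^\top)$ is $\epsilon$-close in $\ell_\infty$ norm to a convolution matrix. Then it is $O(\sqrt d\,\epsilon)$-close to the score matrix of a rotary head of dimension $O(d^7)$. For every $D\ge d$, rotary heads of dimension $D$ must lose a factor $\Omega(\sqrt d/\log^{3/2}D)$ on some such input.*

**Contributions.**

- We prove the upper bound in Theorem 1.1 with no assumption of non-degeneracy, positivity, bounded entries or separated frequencies.
- We show that the dimension can be kept at $d$. The loss is then $2^{O(d)}$ on the whole context, or $O(d^2)$ on tokens at distance at most $(n-1)/d^2$ (Theorem 4.6).
- We show that the loss can be removed if the dimension may depend polylogarithmically on $n$, and that some dependence on $n$ is then necessary (Theorems 4.6 and 5.1).
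- We extend the description to $k$ convolution matrices and show that it fails on narrow blocks of columns (Theorems 6.1 and 6.2).

**Comparison with earlier results.** (1) The Adamjan–Arov–Krein theorem [AAK71] says that an infinite Hankel operator has a best rank-$d$ approximation in operator norm that is itself Hankel. Our lower bound shows that the entrywise analogue fails even with a constant loss and any polynomial increase in rank. (2) For finite matrices, [KLM+23] and [KMS25] give structure-preserving approximations of Toeplitz and Hankel matrices. They assume positive semidefiniteness, use the Frobenius norm, and have ranks that grow with $n$ and errors that scale with the norm of the input. (3) Random Fourier sampling [Bar93] gives entrywise bounds, but with a dimension polynomial in $\|M\circ(QK^\top)\|_\infty/\epsilon$. That ratio appears in none of our bounds.

## 2 Related Work

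**Fast attention and positional structure.** Alman and Song compute attention with bounded entries in almost linear time [AS23], and combine their method with the FFT to handle RoPE [AS25]. Scaled rotations are used in xPos [SDP+23], and the linear bias of ALiBi [PSL22] is a limit of them. Luo et al. [LLC+21] observe that a relative bias of high rank cannot be represented exactly by dot products. We describe the biases that can be represented approximately.

**Stability of functional equations.** Our hypothesis is an approximate Levi-Civita equation, $f(x+y)\approx\langle u_x,v_y\rangle$. Its stability has been studied on groups and semigroups [BLZ79, Sze82, Shu96]. The typical conclusion is that $f$ is an exact solution plus a bounded function. On a finite interval every function is bounded, so the whole question is the size of the bound.

**Sources of the techniques.** Applying the Borsuk–Ulam theorem to Blaschke products is an idea of Fisher and Micchelli [FM80]. Splitting an approximate solution of a recurrence into decaying and growing parts is the standard shadowing argument. Our determinant potential comes from optimal experimental design. A similar $\sqrt d$ amplification of error, with a Johnson–Lindenstrauss lower bound, occurs in misspecified linear bandits [DKWY20, LSW20].

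## 3 Preliminary

Section 3.1 recalls the conv basis. Section 3.2 defines rotary heads.

**Notations.** We write $\circ$ for the entrywise product and $\|\cdot\|_\infty$ for the largest absolute entry. The mask is $M_{i,j}=\mathbf 1[i\ge j]$, and the *lag* of entry $(i,j)$ is $i-j$. An interval of lags or indices means the integers in that interval. All sequences are real, and constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 3.1 Basic Definitions about $\mathsf{conv}$

**Definition 3.1** ([LLS+24]). For $a\in\mathbb R^n$, the matrix $\mathsf{conv}(a)$ is lower triangular with entries $a_{i-j+1}$ for $i\ge j$. The matrix $\mathsf{conv}(a,m)$ is obtained from it by setting the first $n-m$ columns to zero.

**Definition 3.2** (Blocks). Let $H=\sum_{r=1}^k\mathsf{conv}(b_r,m_r)$ with $n\ge m_1>\dots>m_k>m_{k+1}=0$. *Block $r$* consists of the columns in $(n-m_r,\,n-m_{r+1}]$. Its *width* is $w_r=m_r-m_{r+1}$. Its *profile* is $f_r(t)=\sum_{l\le r}(b_l)_{t+1}$ for $t\in[0,m_r-1]$.

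Thus $H_{i,j}=f_r(i-j)$ whenever $j$ lies in block $r$ and $i\ge j$.

### 3.2 Rotary Heads: Definitions and Properties

**Definition 3.3** (Rotary head). A *rotary matrix* $R\in\mathbb R^{D\times D}$ is block diagonal, and each block is a nonzero scalar or a positive multiple of a plane rotation. Given $\mathbf q,\mathbf k\in\mathbb R^D$, the *rotary head* of dimension $D$ has queries $(R^\top)^i\mathbf q$ and keys $R^{-j}\mathbf k$. Its scores are $g(i-j)$, where $g(t)=\mathbf q^\top R^t\mathbf k$ is its *rotary sequence*.

**Definition 3.4** (Order). A sequence on $[0,N]$ has *order at most $D$* if it is a limit of sequences $\mathbf q^\top R^t\mathbf k$ with arbitrary $R\in\mathbb R^{D\times D}$.

The following facts are proved in Appendix F.

**Fact 3.5.**

1. Rotary sequences of dimension $D$ are dense among sequences of order at most $D$.
2. Bounds on the order add under sums and multiply under products. They are preserved by the reversal $t\mapsto N-t$ and by multiplication by $\rho^t$.
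3. If $g$ has order at most $D$, every matrix $(g(x+y))_{x\in X,y\in Y}$ with $X+Y\subseteq[0,N]$ has rank at most $D$.
4. A sequence supported on $[0,D-1]$ has order at most $D$. So does every sequence with at most $2D$ terms.

## 4 Rotary Approximation of a $\mathsf{conv}$ Head

Section 4.1 turns the hypothesis into a property of one sequence. Section 4.2 presents the two stages of the construction. Section 4.3 states the main theorem.

### 4.1 Key Concepts

**Definition 4.1** (Separable sequence). A sequence $f$ on $[0,N]$ is *$(d,\epsilon)$-separable* if, for all intervals $X,Y\subset\mathbb Z$ with $X+Y\subseteq[0,N]$, there are vectors $u_x,v_y\in\mathbb R^d$ such that
$$|f(x+y)-\langle u_x,v_y\rangle|\le\epsilon\qquad\text{for all }x\in X,\ y\in Y.$$

This property is preserved by reversal and by multiplication by $\rho^t$ with $0<\rho\le1$. Subtracting a sequence of order at most $D$ gives a $(d+D,\epsilon)$-separable sequence.

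**Lemma 4.2.** *Let $H$ be as in Definition 3.2, and suppose $\|M\circ(QK^\top)-H\|_\infty\le\epsilon$. Then $f_r$ is $(d\lceil m_r/w_r\rceil,\epsilon)$-separable.*

*Proof.* Translate $X$ and $Y$ in opposite directions so that $\min Y=0$. Cut $Y$ into at most $\lceil m_r/w_r\rceil$ intervals of at most $w_r$ points each. Put $s=n-m_r+1$. On a piece with largest element $y_1$, set $i=s+y_1+x$ and $j=s+y_1-y$. Then $j$ lies in block $r$, $j\le i\le n$, and $i-j=x+y$. So the piece is $\epsilon$-close to a submatrix of $QK^\top$. Adding the ranks of the pieces finishes the proof. ∎

### 4.2 The Construction and Its Properties

The first stage removes the large part of the sequence. See the proof in Appendix B.

**Lemma 4.3** (Same order). *Let $f$ be $(d,\epsilon)$-separable on $[0,N]$, with $\epsilon>0$. There are sequences $g$ and $g'$ of order at most $d$ such that $|f-g|\le2^{O(d)}\epsilon$ on $[0,N]$ and $|f-g'|\le O(d^2)\epsilon$ on $[0,N/d^2]$.*

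The second stage refines the remainder. Its order depends only on the logarithm of the remainder's size, so it can absorb the factor $2^{O(d)}$. See the proof in Appendix C.

**Lemma 4.4** (Refinement). *Let $\phi$ be $(d,1)$-separable with $\|\phi\|_\infty\le\beta$, where $\beta\ge2$. Put $\ell=\log_2(d\beta)$. There is a sequence $g$ of order $O(d^3\ell^4)$ with $\|\phi-g\|_\infty\le2+27\sqrt d$.*

Once the remainder is polynomially bounded, standard sampling removes the loss. See the proof in Appendix D.

**Lemma 4.5** (Sampling). *Let $\phi$ be $(d,1)$-separable on $[0,N]$ with $\|\phi\|_\infty\le\beta$, where $\beta\ge1$. For $\eta\in(0,1)$ there is a sequence $g$ of order $O(d\beta^2\eta^{-2}\log^3(N+2))$ with $\|\phi-g\|_\infty\le1+\eta$.*

### 4.3 Main Theoretical Result

**Theorem 4.6** (Main rotary result). *Let $n\ge2$, $Q,K\in\mathbb R^{n\times d}$, $a\in\mathbb R^n$, $\epsilon>0$ and $\eta\in(0,1)$. Suppose $\|M\circ(QK^\top)-\mathsf{conv}(a)\|_\infty\le\epsilon$. For each row of the table there is a rotary sequence $g$ of the stated dimension with $|a_{t+1}-g(t)|\le\Lambda\epsilon$ on the stated lags.*

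| Part | Dimension | Loss $\Lambda$ | Lags |
|---|---|---|---|
| 1 | $d$ | $2^{O(d)}$ | all |
| 2 | $d$ | $O(d^2)$ | $t\le(n-1)/d^2$ |
| 3 | $O(d^7)$ | $O(\sqrt d)$ | all |
| 4 | $O(d^8\eta^{-2}\log^3n)$ | $1+\eta$ | all |

*The same conclusions hold for every $(d,\epsilon)$-separable sequence on $[0,n-1]$.*

*Proof.* By Lemma 4.2, $f(t)=a_{t+1}$ is $(d,\epsilon)$-separable. Rescale so that $\epsilon=1$. By Fact 3.5, it suffices to find sequences of the stated order.

Parts 1 and 2 are Lemma 4.3. The remainder in Part 1 is $(2d,1)$-separable and bounded by $2^{O(d)}$. Lemma 4.4 with $\ell=O(d)$ then gives Part 3. The remainder in Part 3 is $(O(d^7),1)$-separable and bounded by $O(\sqrt d)$. Lemma 4.5 with parameter $\eta/2$ then gives Part 4. ∎

In Parts 1, 3 and 4, the scores of the two heads differ by at most $(\Lambda+1)\epsilon$. By [LLS+24, Lemma E.4], their attention outputs differ entrywise by at most $2(e^{(\Lambda+1)\epsilon}-1)\|V\|_\infty$ for every value matrix $V$.

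## 5 Lower Bound

**Theorem 5.1** (Main lower bound). *Let $D\ge\max\{d,2\}$. There are $n$ with $\log n=\Theta(D\sqrt d)$, matrices $Q,K\in\mathbb R^{n\times d}$ and $a\in[-1,1]^n$ such that*
$$\|M\circ(QK^\top)-\mathsf{conv}(a)\|_\infty=O(\log^{3/2}(D)/\sqrt d),$$
*while every rotary sequence $g$ of dimension $D$ has $\max_t|a_{t+1}-g(t)|\ge1/2$.*

*Proof sketch.* The full proof is in Appendix E.1. The profile oscillates slowly in the logarithm of the distance to the largest lag. A general head can follow it using one low-dimensional vector per scale. Descartes' rule of signs forces a rotary head to spend dimension on every oscillation. ∎

For $D=\mathrm{poly}(d)$, the loss is therefore $\Omega(\sqrt d/\log^{3/2}d)$, which matches Part 3 up to the logarithm. Taking $d$ to be a large multiple of $\log^3D$ shows that any constant loss can require dimension $(\log n)^{1-o(1)}$, even when $d$ is polynomial in $\log\log n$.

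## 6 Heads with a $k$-$\mathsf{conv}$ Basis

With $k$ blocks, the query vector stays fixed and the key vector changes from block to block.

**Theorem 6.1** (Main $k$-$\mathsf{conv}$ result). *Let $H$ be as in Definition 3.2, and suppose $\|M\circ(QK^\top)-H\|_\infty\le\epsilon$ with $\epsilon>0$. Let $\theta\in(0,1)$. There are a rotary matrix $R$ of dimension $O(k(dk/\theta)^7)$, vectors $\mathbf q,\mathbf k_1,\dots,\mathbf k_k$, and a set of at most $\theta n$ exceptional columns with the following property. For every other column $j$ in block $r$ and every $i\ge j$,*
$$|(QK^\top)_{i,j}-\mathbf q^\top R^{i-j}\mathbf k_r|\le O(\sqrt{dk/\theta})\,\epsilon.$$

*Proof.* Declare the blocks of width below $\theta n/k$ exceptional. By Lemma 4.2, every other profile is $(d\lceil k/\theta\rceil,\epsilon)$-separable. Apply Part 3 of Theorem 4.6 to each of them. Take the direct sum of the rotary matrices, concatenate the query vectors, and pad each key vector with zeros. ∎

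The dependence on the width is necessary, already for $k=2$ and $d=1$. See the proof in Appendix E.2.

**Theorem 6.2** (Narrow blocks). *Let $0<\epsilon\le1$ and $w\ge1$, and suppose $s=\lfloor\epsilon n/(32\pi w)\rfloor\ge1$. There is a head of dimension $1$ that is $\epsilon$-close to a matrix with two blocks, the first of width $w$, with the following property. Every rotary sequence within $1/2$ of the first profile has dimension at least $s/4-\sqrt s$.*

## 7 Conclusion

A head that is close to a convolution matrix is close to a rotary head, uniformly in the context length and the size of the scores. At polynomial dimension, the optimal loss is $\sqrt d$ up to logarithms. The length-$n$ vector that the conv-basis algorithm stores for such a head is therefore approximately described by $\mathrm{poly}(d)$ real parameters.

# Appendix

**Roadmap.** Appendix A discusses scope and limitations. Appendices B, C and D prove Lemmas 4.3, 4.4 and 4.5. Appendix E proves the lower bounds. Appendix F states the classical tools and proves Fact 3.5.

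## A Further Discussion

**Row shifts.** Softmax is unchanged when a constant is added to a row of scores. If the scores are close to a convolution matrix only after such shifts, the results apply with $d+1$ in place of $d$.

**Limitation.** The theorems concern one input sequence, and the rotary head may depend on that input. The proof uses the Borsuk–Ulam theorem and does not give a fast algorithm for finding the head. We do not claim that the exponent $7$ is optimal. At dimension exactly $d$ on the whole context, we leave the optimal loss open between $\sqrt d/\log^{3/2}d$ and $2^{O(d)}$.

## B Technical Details About Approximation of the Same Order

Section B.1 treats decaying sequences on a half-line. Section B.2 splits a finite sequence into two such sequences, given a suitable filter. Section B.3 finds the filter.

We identify a Laurent series with its coefficient sequence. Let $\mathcal W$ be the algebra of real Laurent series with $\|\mu\|_1=\sum_t|\mu_t|<\infty$. Write $[\mu]_{\ge c}$ for the part of $\mu$ with exponents at least $c$, and $\mathcal W_{\ge c}$ for the series supported there. Other inequalities are used in the same way. For bounded $F$, put
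$$\langle F,\mu\rangle=\sum_tF(t)\mu_t,\qquad(\mu\star F)(t)=\sum_y\mu_yF(t+y).$$
Then $(\mu\nu)\star F=\mu\star(\nu\star F)$. Let $c_d=1+\pi d$.

### B.1 Two Half-Lines

Let $\mathcal B_m$ be the set of Blaschke products of degree at most $m$ with real Taylor coefficients, including $\pm1$.

**Claim B.1.** *Every $B\in\mathcal B_m$ has $\|B\|_1\le1+\pi m$. There is an odd map $\xi\mapsto B^\xi$ from the unit sphere of $\mathbb R^{m+1}$ to $\mathcal B_m$ such that every Taylor coefficient of $B^\xi$ is continuous in $\xi$.*

*Proof.* The mean of $|B'|$ on the unit circle is $\deg B$. The first statement follows by applying Hardy's inequality (Fact F.1) to $B'$.

The set $\mathcal B_m$ is compact under locally uniform convergence, since a factor whose zero converges to a point of the circle converges to a unimodular constant. Send $B$ to its normalized vector of first $m+1$ coefficients. This map is continuous and odd. By Fact F.2 it is a bijection onto the sphere, where uniqueness makes the solution real for real data. Its inverse is therefore continuous and odd. ∎

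**Claim B.2.** *Let $f$ be absolutely summable on $[0,\infty)$, and let $B\in\mathcal B_m$. There is $g(t)=\mathbf q^\top R^t\mathbf k$, with $R$ real of size at most $m$, such that*
$$\|f-g\|_\infty\le\|B\|_1\sup_{x\ge0}|(B\star f)(x)|.$$

*Proof.* The series $z^xB$ for $x\ge0$ are orthonormal, and their closed span has codimension $\deg B$ in $\ell_2$. The projection of $f$ onto this span is $\sum_{x\ge0}(B\star f)(x)\,z^xB$, whose coefficients obey the stated bound. Let $g$ be the complementary projection. The orthogonal complement is invariant under the shift $g\mapsto g(\cdot+1)$. Take $R$ to be the matrix of this shift on the complement. ∎

**Lemma B.3.** *Let $f_1,f_2$ be absolutely summable on $[0,\infty)$, and let $\epsilon>0$. Suppose vectors $u_{s,x},v_{s,y}\in\mathbb R^d$ satisfy*
$$\big|\mathbf 1[s=s']\,f_s(x+y)-\langle u_{s,x},v_{s',y}\rangle\big|\le\epsilon\qquad(s,s'\in\{1,2\},\ x,y\ge0).$$
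*Then there are $g_1,g_2$ whose orders sum to at most $d$, with $\|f_s-g_s\|_\infty\le2c_d^2\epsilon$.*

*Proof.* Since $f_s(t)\to0$, we may set $v_{s,y}=0$ for all large $y$.

Let $d_s$ be the least $m\in[0,d]$ for which some $B\in\mathcal B_m$ has $\sup_{x\ge0}|(B\star f_s)(x)|\le2c_d\epsilon$. Put $d_s=d+1$ if there is no such $m$. By Claims B.1 and B.2, it suffices to show that $d_1+d_2\le d$.

Suppose not. For $\xi_s\in\mathbb R^{d_s}$, put $\mu_s=\|\xi_s\|B^{\xi_s/\|\xi_s\|}$, with $\mu_s=0$ when $\xi_s=0$. The map
$$(\xi_1,\xi_2)\mapsto\sum_{s,y}(\mu_s)_y\,v_{s,y}\in\mathbb R^d$$
is continuous and odd. As $d_1+d_2>d$, the Borsuk–Ulam theorem gives a zero on the unit sphere. Pairing this zero with $u_{s,x}$ gives
$$|(\mu_s\star f_s)(x)|\le\epsilon(\|\mu_1\|_1+\|\mu_2\|_1)\le c_d\epsilon(\|\xi_1\|+\|\xi_2\|)$$
for both $s$ and all $x\ge0$. Choose the $s$ with the larger $\|\xi_s\|$ and divide by that norm. We obtain a member of $\mathcal B_{d_s-1}$ that contradicts the definition of $d_s$. ∎

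### B.2 Splitting a Finite Sequence

**Lemma B.4.** *Let $f$ be $(d,\epsilon)$-separable on $[0,N]$, with $\epsilon>0$. Let $a$ be a real polynomial of degree at most $L\le N/2$, with $\|a\|_1=1$ and no zero on the unit circle. Let $b\in\mathcal W$ be its inverse, and put $\kappa=\|b\|_1\ge1$. Suppose $|a\star f|\le\epsilon$ on $[0,N-L]$. Then some $g$ of order at most $d$ has $\|f-g\|_\infty\le9c_d^2\kappa^3\epsilon$.*

*Proof.* **The splitting.** Extend $f$ by zero to $\mathbb Z$. Write $a\star f=e_1+e_0+e_2$, where the three terms are its restrictions to $t<0$, to $[0,N-L]$ and to $t>N-L$. Put $F_s=b\star e_s$. Then
$$f=F_1+F_0+F_2,\qquad\|F_0\|_\infty\le\kappa\epsilon,$$
and each $F_s$ is absolutely summable. Since $\langle F_s,a\nu\rangle=\langle e_s,\nu\rangle$,
$$F_1\text{ annihilates }a\mathcal W_{\ge0},\qquad F_2\text{ annihilates }a\mathcal W_{\le N-L}.\tag{1}$$
For $t\ge0$, set $f_1(t)=F_1(t)$ and $f_2(t)=F_2(N-t)$.

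**Test polynomials.** For integers $C\ge L$ and $x\ge0$, define
$$\begin{aligned}
\alpha^C_{1,x}&=a\,[z^xb]_{<0}&&=z^x-a\,[z^xb]_{\ge0},\\
\alpha^C_{2,x}&=a\,[z^{C-x}b]_{>C-L}&&=z^{C-x}-a\,[z^{C-x}b]_{\le C-L}.
\end{aligned}$$
Comparing the two forms shows that both series are supported in $[0,C]$. The first form shows that their $\ell_1$ norms are at most $\kappa$. Moreover:

- Modulo $a\mathcal W_{\ge0}$, we have $\alpha^C_{1,x}\equiv z^x$ and $\alpha^C_{2,x}\equiv0$. All these series lie in $\mathcal W_{\ge0}$.
- Modulo $a\mathcal W_{\le C-L}$, we have $\alpha^C_{1,x}\equiv0$ and $\alpha^C_{2,x}\equiv z^{C-x}$. All these series lie in $\mathcal W_{\le C}$.

Let $A=\lfloor N/2\rfloor$ and $A'=N-A$. Multiply the congruences for $C=A$ by those for $C=A'$. The products hold modulo $a\mathcal W_{\ge0}$ and $a\mathcal W_{\le N-L}$ respectively. By (1),
$$\langle F_1+F_2,\ \alpha^A_{s,x}\,\alpha^{A'}_{s',y}\rangle=\mathbf 1[s=s']\,f_s(x+y).\tag{2}$$

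**Conclusion.** Take the vectors of Definition 4.1 for $[0,A]\times[0,A']$. They approximate $F_1+F_2=f-F_0$ to within $(1+\kappa)\epsilon$. Put
$$u_{s,x}=\sum_i(\alpha^A_{s,x})_i\,u_i,\qquad v_{s,y}=\sum_j(\alpha^{A'}_{s,y})_j\,v_j.$$
By (2), the hypothesis of Lemma B.3 holds with error $\kappa^2(1+\kappa)\epsilon\le2\kappa^3\epsilon$. The sequence $g(t)=g_1(t)+g_2(N-t)$ has order at most $d$. Its error is at most $\kappa\epsilon+8c_d^2\kappa^3\epsilon$. ∎

### B.3 Proof of Lemma 4.3

For a polynomial $\psi$, write $\psi_\lambda(z)=\psi(\lambda z)$ and $\kappa(\lambda)=\|\psi_\lambda\|_1\|1/\psi_\lambda\|_1$, where the inverse is taken in $\mathcal W$.

**Claim B.5.** *Let $\psi\ne0$ be real, of degree at most $d$. There is $\lambda\in[1,5]$ with $\kappa(\lambda)\le2^{O(d)}$. There is also $\lambda\in[1,25^{d+1}]$ with $\kappa(\lambda)\le3$.*

*Proof.* On the unit circle,
$$\frac{|\psi_\lambda|}{\|\psi_\lambda\|_1}\ge\prod_\zeta\frac{|\lambda-|\zeta||}{\lambda+|\zeta|},$$
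where $\zeta$ runs over the roots of $\psi$. For $\lambda\in[1,5]$, a root with $|\zeta|>10$ contributes at least $1/3$. The other roots have denominators at most $15$. By Fact F.3, their numerators have product at least $1$ for some $\lambda\in[1,5]$. For this $\lambda$, the polynomial $\bar\psi=\psi_\lambda/\|\psi_\lambda\|_1$ has $|\bar\psi|\ge15^{-d}$ and $|\bar\psi'|\le d$ on the circle. Cauchy–Schwarz and Parseval give
$$\kappa(\lambda)\le\|1/\bar\psi\|_{L^2}+2\|(1/\bar\psi)'\|_{L^2}\le15^d+2d\cdot15^{2d}.$$

For the second statement, let $p_m$ be the coefficients of $\psi$. The function $s\mapsto\max_m(\ln|p_m|+ms)$ has at most $d$ breakpoints. So one index $m$ attains the maximum throughout some subinterval of $[0,(d+1)\ln25]$ of length $\ln25$. Let $\ln\lambda$ be its midpoint. Then
$$|p_j|\lambda^j\le5^{-|j-m|}\,|p_m|\lambda^m\qquad\text{for all }j.$$
Hence $\psi_\lambda=p_m\lambda^mz^m(1-\nu)$ with $\|\nu\|_1\le1/2$. The Neumann series gives $\kappa(\lambda)\le3$. ∎

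*Proof of Lemma 4.3.* If $N<2d$, use Fact 3.5. Otherwise let $h=\lfloor N/(2d)\rfloor$ and $L=dh$, so that $2L\le N\le4dh$.

Take the vectors of Definition 4.1 for $[0,N-L]\times[0,L]$. There is a nontrivial relation $\sum_{m=0}^dp_mv_{mh}=0$. With $\psi=\sum_mp_mz^m$, it gives
$$\Big|\sum_mp_mf(t+mh)\Big|\le\epsilon\|\psi\|_1\qquad\text{for }t\in[0,N-L].$$
Choose $\lambda$ from Claim B.5, and put
$$\tilde f(t)=\lambda^{-t/h}f(t),\qquad a(z)=\psi_\lambda(z^h)/\|\psi_\lambda\|_1.$$
Since $\lambda\ge1$, the sequence $\tilde f$ is $(d,\epsilon)$-separable and $|a\star\tilde f|\le\epsilon$ on $[0,N-L]$. Apply Lemma B.4 and multiply back by $\lambda^{t/h}$. We obtain $g$ of order at most $d$ with
$$|f(t)-g(t)|\le9c_d^2\,\kappa(\lambda)^3\,\lambda^{4dt/N}\epsilon.$$
The first choice of $\lambda$ gives $2^{O(d)}\epsilon$ for all $t$. The second gives $O(d^2)\epsilon$ for $t\le N/d^2$. ∎

## C Technical Details About the Refinement

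Section C.1 approximates $\phi$ in mean square at one scale. Section C.2 shows that only $O(d\ell)$ scales need to be examined, however large $N$ is. Section C.3 joins the pieces.

Throughout, $\phi,\beta,\ell$ are as in Lemma 4.4. We assume $N\ge24$, since otherwise Fact 3.5 applies. A *scale* is a real number $U=N/(6\cdot2^j)$ with $j\in\mathbb Z_{\ge0}$ and $U\ge4$.

### C.1 One Scale

**Lemma C.1.** *For every scale $U$ there is a periodic real trigonometric polynomial $P_U$ on $\mathbb Z$, with $O(d\ell)$ frequencies and $\|P_U\|_\infty=O(d\ell\beta)$, such that*
$$\sum_{t\in[U/2,\,5U]}|\phi(t)-P_U(t)|^2\le25U.$$

*Proof.* Let $J=\lceil6U\rceil$, and let $\delta(t)$ be the distance from $t/J$ to the nearest integer. We have $\delta\ge1/13$ on $[U/2,5U]$. Composing Fact F.4 with $\sin^2(\pi t/J)$ gives a $J$-periodic trigonometric polynomial $\chi$ of degree $O(\ell)$, with values between $0$ and $1$, such that

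- $\chi\le1/\beta$ where $\delta\le1/20$, and
- $\chi\ge1-1/\beta$ where $\delta\ge1/13$.

Put $F(t)=\chi(t)\phi(t\bmod J)$, and consider the $J\times J$ matrix $(F(x+y))$. Cut both index ranges into the $40$ intervals $[jJ/40,(j+1)J/40)$.

Suppose the sums $x+y$ in a resulting submatrix cross a multiple of $J$. Then $\delta\le1/20$ on it, so its entries are at most $1$ in absolute value. Otherwise the $\phi$ factor is within $1$ of a matrix of rank at most $d$, and the $\chi$ factor has rank $O(\ell)$ and entries between $0$ and $1$. In both cases the submatrix is entrywise within $1$ of a matrix of rank $O(d\ell)$. So the whole matrix is entrywise within $1$ of a matrix of rank $m=O(d\ell)$.

Its singular values are $J|\hat F(\xi)|$, where $\hat F$ denotes the normalized Fourier coefficients on $\mathbb Z/J\mathbb Z$. By the Eckart–Young theorem, the coefficients outside the $m$ largest have sum of squares at most $1$. Let $P_U$ be the real part of the sum of the $m$ largest terms. Then $\|P_U\|_\infty\le m\beta$, and $\sum|F-P_U|^2\le J$ over one period. Finally $|F-\phi|\le1$ on $[U/2,5U]$, so the sum in the statement is at most $4J\le25U$. ∎

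### C.2 Covering All Scales

Let $\Delta=1+27\sqrt d$. We say that $G$ *fits* an interval if $|\phi-G|\le\Delta$ there.

**Algorithm 1** (Cover). Start with $T\gets N/6$ and $\mathcal U\gets\emptyset$, and repeat the following steps.

1. Let $\mathcal G$ be the convex hull of $0$ and the sequences $\pm\beta P_{U'}(\cdot+s)$, for $U'\in\mathcal U$ and $s\in\mathbb Z$.
2. Call a scale $U\le T$ *covered* if some $G\in\mathcal G$ fits $[U,4T]$.
3. If all scales $U\le T$ are covered, output a $G\in\mathcal G$ that fits $[8,4T]$, and stop.
4. Let $U\le T$ be the largest scale that is not covered. If $U<T$, output a $G\in\mathcal G$ that fits $[2U,4T]$.
5. Add $U$ to $\mathcal U$, and set $T\gets U$.

Step 3 is possible because the smallest scale is below $8$. At all times, every $U'\in\mathcal U$ satisfies $U'\ge T$.

**Lemma C.2.** *Algorithm 1 executes Step 5 at most $O(d\ell)$ times.*

*Proof.* **The potential.** Take the vectors of Definition 4.1 for $[0,N/6]\times[0,2N/3]$. Project the $v_y$ onto the span of the $u_x$. Choose a basis of this span of maximal volume among the $u_x$, and change coordinates so that it consists of standard basis vectors. The inner products are unchanged, and by Cramer's rule
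$$\|u_x\|_\infty\le1,\qquad\|v_y\|_\infty\le\beta+1.$$
For a scale $U$, let $C_U$ be the average of $u_xu_x^\top$ over $x\in[U/2,U]$. This interval has at least $U/4$ points. Start with $\Sigma=I/(d(\beta+1)^2)$, and at each execution of Step 5 set
$$\Sigma\gets\frac{d\,\Sigma+C_U}{d+1}.$$
We always have $\operatorname{tr}\Sigma\le d$, and hence $\det\Sigma\le1$. We show that each update at least doubles $\det\Sigma$. This bounds the number of updates by $d\log_2(d(\beta+1)^2)=O(d\ell)$.

**A separating functional.** Suppose $U$ is not covered. Since $\mathcal G$ is a polytope, there is $\mu$ supported on $[U,4T]$, with $\|\mu\|_1=1$, such that $\langle\phi-G,\mu\rangle>\Delta$ for all $G\in\mathcal G$. As $|\langle\phi,\mu\rangle|\le\beta$, this gives
$$\langle\phi,\mu\rangle>\Delta,\qquad|\langle P_{U'}(\cdot+s),\mu\rangle|\le1\quad(U'\in\mathcal U,\ s\in\mathbb Z).\tag{3}$$
Fix $x\in[U/2,U]$, and put $v=\sum_t\mu_tv_{t-x}$. The indices $t-x$ lie in $[0,4T]\subseteq[0,2N/3]$. For every $x'\in[0,N/6]$,
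$$\Big|\langle u_{x'},v\rangle-\sum_t\mu_t\,\phi(t-x+x')\Big|\le1.\tag{4}$$
Taking $x'=x$ gives $\langle u_x,v\rangle\ge\Delta-1=27\sqrt d$.

**Earlier scales.** Let $U'\in\mathcal U$, and let $\|\cdot\|_{\rm rms}$ be the root mean square over $x'\in[U'/2,U']$. Since $U'\ge T$, all arguments $t-x+x'$ lie in $[U'/2,5U']$. Therefore
$$\begin{aligned}
(v^\top C_{U'}v)^{1/2}&\le2+\sum_t|\mu_t|\,\big\|(\phi-P_{U'})(t-x+x')\big\|_{\rm rms}\\
&\le2+\sqrt{\frac{25U'}{U'/4}}=12,
\end{aligned}$$
where the first step uses (3), (4) and Minkowski's inequality, and the second uses Lemma C.1. The initial matrix $\Sigma$ has $v^\top\Sigma v\le1$. The current $\Sigma$ is a convex combination of the initial matrix and the matrices $C_{U'}$, so $v^\top\Sigma v\le144$.

**Growth.** By Cauchy–Schwarz,
$$u_x^\top\Sigma^{-1}u_x\ge\frac{\langle u_x,v\rangle^2}{v^\top\Sigma v}\ge\frac{729\,d}{144}\ge5d.$$
This holds for every $x\in[U/2,U]$, so $\operatorname{tr}(\Sigma^{-1}C_U)\ge5d$. The update multiplies the determinant by
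$$\Big(\frac d{d+1}\Big)^d\det\Big(I+\frac1d\Sigma^{-1/2}C_U\Sigma^{-1/2}\Big)\ge\frac{1+5}{e}>2.\qquad∎$$

### C.3 Proof of Lemma 4.4

Let $N/6=T_0>\dots>T_p$ be the distinct values taken by $T$. The outputs of Algorithm 1 fit the intervals $[8,4T_p]$ and $[2T_{l+1},4T_l]$ for $l<p$. Run the algorithm also on the reversal of $\phi$, with values $T'_l$, and reverse its outputs.

Call the following intervals *zones*:

- $[2T_l,4T_l]$ for $l\ge0$, which includes $[N/3,2N/3]$;
- $[N-4T'_l,\,N-2T'_l]$ for $l\ge1$.

Their interiors are disjoint. List them from left to right as $Z_1,\dots,Z_s$, and put $Z_0=\{8\}$ and $Z_{s+1}=\{N-8\}$. The outputs of the two runs can be listed as $G_0,\dots,G_s$, where $G_j$ fits the interval from the left end of $Z_j$ to the right end of $Z_{j+1}$. By Lemmas C.1 and C.2, $s=O(d\ell)$, each $G_j$ has order $O(d^2\ell^2)$, and $\|G_j\|_\infty\le\Gamma=O(d\ell\beta^2)$ on all of $\mathbb Z$. We may take $\Gamma\ge2$.

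Let $\zeta=1/(2s\Gamma)$. Let $\Pi$ be the polynomial of Fact F.4 with thresholds $1/16$ and $1/4$ and accuracy $\zeta$. Its degree is $O(\ell)$. Define
$$\chi_j(t)=\begin{cases}1-\Pi(2^{-t/T})&\text{if }Z_j=[2T,4T],\\ \Pi(2^{-(N-t)/T})&\text{if }Z_j=[N-4T,N-2T]\text{ is a reversed zone.}\end{cases}$$
Each $\chi_j$ has order $O(\ell)$ and values between $0$ and $1$. It is at most $\zeta$ to the left of the interior of $Z_j$, and at least $1-\zeta$ to the right. Put
$$g=G_0+\sum_{j=1}^s\chi_j\,(G_j-G_{j-1}).$$
This sequence has order $O(d^3\ell^4)$.

Round each $\chi_j$ to $0$ or $1$ outside the interior of its zone. This changes $g$ by at most $2s\zeta\Gamma=1$. At each $t\in[8,N-8]$, the rounded sum is a convex combination of outputs that fit at $t$. Hence $|\phi-g|\le\Delta+1$ there. By Fact 3.5, adding a sequence of order at most $16$ corrects the remaining points. ∎

## D Proof of the Sampling Lemma

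*Proof of Lemma 4.5.* **A partition of unity.** For a power of two $m\le(N+2)/2$ and $t\in[0,N]$, put
$$\omega_m(t)=\min\Big\{1,\frac{t+1}m,\frac{N-t+1}m\Big\}=\frac1m\big(\mathbf 1_{[0,m-1]}*\mathbf 1_{[0,N-m+1]}\big)(t).$$
We have $\omega_1=1$. The difference $\omega_m-\omega_{2m}$ is the sum of $\frac1{2m}\mathbf 1_{[0,m-1]}*\mathbf 1_{[0,m-1]}$ and its reversal. Telescoping up to the largest $m$ writes the constant $1$ on $[0,N]$ as a sum of $O(\log(N+2))$ terms $c\,\mathbf 1_X*\mathbf 1_Y$. Each has $c>0$, $X+Y\subseteq[0,N]$ and $c\sqrt{|X||Y|}\le2$.

**Averaging.** For each term, let $S$ be a matrix of rank at most $d$ that is entrywise within $1$ of $(\phi(x+y))_{X\times Y}$. Let $\bar\phi(t)$ be the sum, over all terms, of $c\sum_{x+y=t}S_{x,y}$. It is a convex combination of numbers within $1$ of $\phi(t)$, so $\|\phi-\bar\phi\|_\infty\le1$.

By the singular value decomposition and Cauchy–Schwarz, the polynomial $\sum_{x,y}S_{x,y}z^{x+y}$ has $L^1$ norm on the circle at most the trace norm of $S$. That norm is at most $\sqrt{d|X||Y|}\,(\beta+1)$. So $\sum_t\bar\phi(t)z^t$ has $L^1$ norm $A=O(\sqrt d\,\beta\log(N+2))$.

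**Sampling.** Fourier inversion gives $\bar\phi(t)=A\,\mathbb E\cos(\vartheta t+\varphi)$ for a random pair $(\vartheta,\varphi)$. Take $O((1+A^2)\eta^{-2}\log(N+2))$ independent samples. By Hoeffding's inequality and a union bound, with positive probability $A$ times their average is within $\eta$ of $\bar\phi$ on $[0,N]$. Each sample has order at most $2$. ∎

## E Proofs of the Lower Bounds

### E.1 Proof of Theorem 5.1

Let $\gamma=1/(20\sqrt d)$, $T_l=e^{\pi l/\gamma}$, $N=\lceil3T_{2D+1}\rceil$ and $n=N+1$. Put
$$F(\tau)=\cos(\gamma\ln(1+\tau)),\qquad a_{t+1}=F(N-t).$$

**The head.** For $i\ge j$, set $x=n-i$ and $y=j-1$, so that $\mathsf{conv}(a)_{i,j}=F(x+y)$. Define the levels $p=\lfloor\ln(1+x)\rfloor$ and $q=\lfloor\ln(1+y)\rfloor$. There are $O(D^2)$ levels. Since $0\le\ln(1+x+y)-\max\{p,q\}\le2$, the entry $F(x+y)$ is within $2\gamma$ of
$$\Phi(p,q)=\cos(\gamma p)\,\mathbf 1[q\le p]+\cos(\gamma q)\,\mathbf 1[p<q].$$
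The indicator $\mathbf 1[q\le p]$ is the inner product of two $0/1$ vectors. One marks the maximal dyadic intervals that partition $[0,p]$, and the other marks the dyadic intervals of levels that contain $q$. Each has $O(\log D)$ ones. The same holds for $\mathbf 1[p<q]$. So $\Phi$ is a matrix of inner products among $O(D^2)$ vectors of squared norm $O(\log D)$.

Fact F.5 moves these vectors to $\mathbb R^d$ with error $O(\log^{3/2}(D)/\sqrt d)$. Give each query and each key the vector of its level.

**No rotary head is close.** Suppose a rotary sequence of dimension $D$ has error below $1/2$. Its reversal has the form $G(\tau)=\mathbf q^\top R^\tau\mathbf k$, and $\|F-G\|_\infty<1/2$. Write $\hat G(\rho)=\sum_{\tau=0}^NG(\tau)\rho^\tau$, and define $\hat F$ in the same way. The polynomial
$$\det(I-\rho R)\,\hat G(\rho)=\mathbf q^\top\operatorname{adj}(I-\rho R)\,(I-\rho^{N+1}R^{N+1})\,\mathbf k$$
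has at most $2D$ nonzero coefficients. By Descartes' rule of signs, $\hat G$ is zero or has at most $2D-1$ positive roots.

For $1\le l\le2D+1$, let $\rho_l=1-1/T_l$, and let $Z$ be a geometric random variable on $\{1,2,\dots\}$ with mean $T_l$. For $s\ge0$, both $\Pr[Z\le T_le^{-s}]$ and $\Pr[Z\ge T_le^s]$ are at most $e^{-s}$. So $\mathbb E|\ln(Z/T_l)|\le2$. Also $\Pr[Z>N+1]\le e^{-3}$. Since
$$(1-\rho_l)\hat F(\rho_l)=\mathbb E\big[\cos(\gamma\ln Z)\,\mathbf 1[Z\le N+1]\big],$$
this quantity is within $2\gamma+e^{-3}<1/2$ of $(-1)^l$. Replacing $F$ by $G$ changes it by less than $1/2$. So $\hat G(\rho_l)$ has sign $(-1)^l$, and $\hat G$ has at least $2D$ positive roots. This is a contradiction. ∎

### E.2 Proof of Theorem 6.2

Let $h=\lfloor n/(2s)\rfloor\ge n/(4s)$ and $f(t)=\cos(\pi t^2/(sh^2))$. For $0\le t\le n$ we have $|f'(t)|\le32\pi s/n\le\epsilon/w$. Take $Q_i=f(i-1)$, $K_j=\mathbf 1[j\le w]$ and $a_{t+1}=f(t)$. Then $M\circ(QK^\top)$ is $\epsilon$-close to $\mathsf{conv}(a,n)+\mathsf{conv}(-a,n-w)$.

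Consider the $s\times s$ matrix with entries $A_{x,y}=f(hx+hy)=\cos(\pi(x+y)^2/s)$, for $0\le x,y<s$. It is the real part of a Fourier matrix whose rows and columns have been multiplied by unimodular numbers. So its operator norm is at most $\sqrt s$. A quadratic Gauss sum modulo $s$ has modulus at most $\sqrt{2s}$, so $\|A\|_F^2\ge s^2/2-s^{3/2}$.

Suppose a rotary sequence of dimension $D$ is within $1/2$ of $f$. By Fact 3.5, $A$ is entrywise within $1/2$ of a matrix of rank at most $D$. The Eckart–Young theorem gives $\|A\|_F^2\le Ds+s^2/4$. Hence $D\ge s/4-\sqrt s$. ∎

## F Supporting Facts

**Fact F.1** (Hardy). If $h=\sum_{t\ge0}h_tz^t$ is analytic on the closed unit disc, then $\sum_t|h_t|/(t+1)$ is at most $\pi$ times the mean of $|h|$ on the circle.

**Fact F.2** (Carathéodory–Fejér). For every nonzero $\xi\in\mathbb C^{m+1}$ there is exactly one function $\sigma B$, with $\sigma>0$ and $B$ a Blaschke product of degree at most $m$, whose first $m+1$ Taylor coefficients are $\xi$.

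**Fact F.3** (Chebyshev). A monic real polynomial has absolute value at least $1$ somewhere on every closed real interval of length $4$.

**Fact F.4** (Polynomial step). Fix thresholds $0<s_0<s_1<1$. For $\zeta\in(0,1/2]$ there is a polynomial of degree $O(\log(1/\zeta)/(s_1-s_0)^2)$ that maps the unit interval to itself, is at most $\zeta$ for $0\le s\le s_0$, and is at least $1-\zeta$ for $s_1\le s\le1$. By Hoeffding's inequality, $s\mapsto\Pr[\mathrm{Bin}(m,s)\ge m(s_0+s_1)/2]$ is such a polynomial.

**Fact F.5** (Johnson–Lindenstrauss). Given $m\ge2$ vectors of norm at most $\varrho$ and $d\ge1$, there are $m$ vectors in $\mathbb R^d$ whose inner products differ from the original ones by $O(\varrho^2\sqrt{\log(m)/d})$.

*Proof of Fact 3.5.* For Part 1, real matrices with distinct nonzero eigenvalues are dense, and each is similar over $\mathbb R$ to a rotary matrix.

For Parts 2 and 3, it suffices to treat invertible $R$ and pass to the limit. Sums and products correspond to direct sums and Kronecker products. Reversal replaces $R$ by $R^{-1}$, and multiplication by $\rho^t$ replaces it by $\rho R$. The rank bound follows from $g(x+y)=(\mathbf q^\top R^x)(R^y\mathbf k)$.

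For Part 4, a nilpotent shift matrix gives the first statement. For the second, extend the sequence to $2D$ terms and perturb it so that $(g(x+y))_{0\le x,y<D}$ is invertible. The equations $g(t+D)=\sum_{m<D}p_mg(t+m)$ for $0\le t<D$ then have a solution. Take $R$ to be its companion matrix. ∎
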